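\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\netr}{\texttt{net-round}}
\newcommand{\robr}{\texttt{robust-round}}
\newcommand{\carve}{\texttt{carve}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\norm}[1]{\|#1\|}

\title{Correlation Clustering with Node Features:\\ An $O(\log r)$-Approximation for Weights of Rank $r$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation Clustering asks for a partition of a signed graph with the least weight of disagreements. For arbitrary weights on $n$ nodes, the standard guarantee is a ratio of $O(\log n)$. We show that when the weights come from feature vectors, the dimension can replace $n$. If the weight matrix agrees off the diagonal with a matrix of rank $r\ge2$, a randomized rounding of the metric linear program has expected ratio $O(\log r)$. The algorithm knows neither $r$ nor the features, and the exponent of its running time does not depend on $r$. A variant has expected ratio $O(\log k)$ on every graph with finite weights in the $k$-dimensional Node Features Model (NFM) of Majmudar and Vavasis. Both bounds match the integrality gap up to a constant factor. Our rounding also bounds the disagreements at each node, and it applies to Swamy's semidefinite program, which has no triangle constraints. A second algorithm handles arbitrary graphs, at an extra cost proportional to the entrywise $\ell_1$ distance from rank $r$. Finally, for worst-case features, NFM graphs admit no polynomial-time approximation scheme for any fixed $k\ge5$ unless $\mathrm{P}=\mathrm{NP}$.
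\end{abstract}

\section{Introduction}

In Correlation Clustering \cite{bbc}, each pair of nodes carries a real weight, positive if the nodes look alike and negative otherwise. One seeks a partition, into any number of clusters, that minimizes the total weight of positive edges between clusters and negative edges within clusters. The weights are often computed from node embeddings. The Node Features Model (NFM) of Majmudar and Vavasis \cite{mv} formalizes this: each node has a feature vector in the unit simplex of $\mathbb{R}^k$, and a weight is the log-odds of an inner product. Such weights may have any magnitude, and many may be zero or nearly zero. The constant-factor algorithms for complete graphs therefore do not apply.

In this work we show that the approximation ratio can be bounded in terms of the dimension alone. We prove expected ratios of $O(\log r)$ for weights of rank $r$ (Corollary \ref{cor:lp}) and $O(\log k)$ for NFM graphs with finite weights (Theorem \ref{thm:nfm}), in time polynomial in $n$ whatever $r$ and $k$ are. The reason is that low rank restricts the geometry of \emph{every} fractional solution. After discarding the nodes that can be isolated cheaply, a small ball holds at most $2r$ well-separated nodes. We also give a version for arbitrarily perturbed weights (Theorem \ref{thm:robust}), integrality gaps, and a hardness result for worst-case features in dimension five (Section \ref{sec:limits}). All of these results concern the objective value, not the recovery of planted labels.

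Charikar, Guruswami and Wirth \cite{cgw} and Demaine et al.\ \cite{defi} obtain the ratio $O(\log n)$ for arbitrary weights by region growing \cite{gvy}. The problem is as hard as Multicut, so under the Unique Games Conjecture no constant ratio is possible \cite{ckkrs}. Small constant ratios are known for unweighted complete graphs (see \cite{gs}) and when the absolute weights form a pseudometric (see \cite{fll}). We do not compete with these constants.

Veldt, Wirth and Gleich \cite{vwg} is the closest work on low-rank weights. They solve the problem exactly in time $O(n^{r^2})$ when the matrix is positive semidefinite of rank $r$, and they prove that a single negative eigenvalue makes it NP-hard. They give no approximation guarantee for indefinite matrices, which arise as soon as a threshold is subtracted from a similarity score.

Jafarov et al.\ \cite{j20,j21} study complete graphs whose positive weights lie in $[\alpha,1]$ and whose negative weights are at most $-\alpha$. They obtain the ratio $3+2\log(1/\alpha)$. For the $\ell_p$ norm of the vector of disagreements at the nodes, an objective studied in \cite{pm,cgs,kmz}, they obtain $O(\alpha^{-1/2+1/(2p)}\log(1/\alpha))$. Their model is a rank-one case of ours. In that case our theorem lowers the exponent of the logarithm from $1$ to $1/p$, and at $p=\infty$ it matches their integrality gap.

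Majmudar and Vavasis \cite{mv} study recovery in the NFM. They prove that the semidefinite program (SDP) of Swamy \cite{swamy} has the planted partition as an optimal solution when every cluster Laplacian is positive semidefinite, and their experiments suggest that this condition fails on large graphs. They also observe that the NFM weights are roughly proportional to the entries of a rank-$k$ matrix. This observation is our starting point. Among its consequences is an $O(k\log k)$ guarantee for Swamy's SDP on every NFM graph whose positive weights are bounded by a constant.

\textbf{Notation}: We write $[n]=\{1,\dots,n\}$. The all-ones vector and matrix are $\mathbf{e}$ and $E$. For a matrix $W$, we set $W^+_{ij}=\max(W_{ij},0)$, $W^-_{ij}=\max(-W_{ij},0)$ and $\norm{W}_1=\sum_{i,j}|W_{ij}|$. An unmarked norm is Euclidean. Balls are closed, logarithms are natural, and $H_m=1+1/2+\dots+1/m$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line and which we have not optimized. Running times count arithmetic operations at unit cost.

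\section{Problem Formulation}

\subsection{Disagreements and the Node Features Model}

A graph on $[n]$ is given by a real symmetric matrix $W$ with zero diagonal. For a partition $\mathcal P$ and a node $i$, let
\[
\dis_i(\mathcal P)=\sum_{j\text{ outside the cluster of }i}W^+_{ij}+\sum_{j\text{ in the cluster of }i}W^-_{ij}.
\]
The usual objective is $\cost(\mathcal P)=\frac12\sum_i\dis_i(\mathcal P)$, and its minimum is $\OPT(W)$. The local objectives are the norms $\norm{\dis(\mathcal P)}_p$ for $p\in[1,\infty]$.

\begin{defn}[NFM graph \cite{mv}]
Let $k\ge2$, and let $\bth^1,\dots,\bth^n$ lie in the unit simplex of $\mathbb{R}^k$, with $0<\langle\bth^i,\bth^j\rangle<1$ for $i\ne j$. The NFM graph of dimension $k$ with these features has weights
\[
W_{ij}=\log\frac{\langle\bth^i,\bth^j\rangle}{1-\langle\bth^i,\bth^j\rangle}\qquad(i\ne j).
\]
\end{defn}

The condition on the inner products says that the weights are finite. In \cite{mv} the features are random. Here they are arbitrary, so our upper bounds hold for each realization of each feature distribution. We ask the following question.
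\begin{center}
\textit{How well can disagreements be minimized in polynomial time when $W$ comes from\\ low-dimensional features, if neither the features nor their dimension are revealed?}
\end{center}

\subsection{Two Relaxations}

Let $d$ be a pseudometric on $[n]$ with values in $[0,1]$, and let $q\in\{1,2\}$. The \emph{fractional cost} of node $i$ is
\begin{equation}\label{eq:y}
y_i=\sum_j\left[W^+_{ij}d_{ij}^q+W^-_{ij}(1-d_{ij}^q)\right].
\end{equation}
We consider the convex programs
\begin{align}
&\min\ \norm{\mathbf y}_p\quad\text{with } q=1,\ \text{over all pseudometrics $d$ with values in $[0,1]$},\tag{P-LP}\label{plp}\\
&\min\ \norm{\mathbf y}_p\quad\text{with } q=2,\ d_{ij}=\sqrt{1-X_{ij}},\ \text{over } X\ge0,\ X\succeq0,\ X_{ii}=1.\tag{P-SDP}\label{psdp}
\end{align}
In \eqref{psdp}, $d$ is a scaled Euclidean distance between Gram vectors of $X$, so it is a pseudometric. Every partition is feasible for both programs, with $y_i=\dis_i$. For $p=1$, \eqref{plp} is the standard metric linear program (LP). Also for $p=1$, the objective of \eqref{psdp} is $\norm{W^+}_1-\langle W,X\rangle$, so this is Swamy's SDP, called (P-1D) in \cite{mv}. Our rounding accepts any feasible point, so these programs need not be solved exactly.

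\subsection{Low-Rank Envelopes}

We need less than low rank of $W$ itself.

\begin{defn}[Envelope]
Let $r\ge1$ be an integer and let $\kappa\ge1$. A real $n\times n$ matrix $M$ is an \emph{$(r,\kappa)$-envelope} of $W$ if $M$ has rank at most $r$ and
\[
W^+_{ij}\le|M_{ij}|\le\kappa|W_{ij}|\qquad\text{for all }i\ne j.
\]
\end{defn}

The diagonal and the signs of $M$ are unrestricted, and the negative weights of $W$ may be arbitrarily large in magnitude. The envelope is used only in the analysis.

\begin{example}\label{ex:env}
\begin{enumerate}
\item A rank-$r$ matrix that agrees with $W$ off the diagonal is an $(r,1)$-envelope. In particular, every graph has an $(n,1)$-envelope.
\item In the model of \cite{j20}, $E$ is a $(1,1/\alpha)$-envelope. Unweighted complete graphs correspond to $\alpha=1$.
\item Let $W_{ij}=f(\langle\mathbf x_i,\mathbf x_j\rangle)$ with $\mathbf x_i\in\mathbb{R}^k$. Suppose that, at the arguments that occur, $f(t)$ has the sign of $t-\tau$, $|f(t)|\ge|t-\tau|$, and $f(t)\le\kappa(t-\tau)$ whenever $t\ge\tau$. Then $M_{ij}=\kappa(\langle\mathbf x_i,\mathbf x_j\rangle-\tau)$ is a $(k+1,\kappa)$-envelope.
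\end{enumerate}
\end{example}

\subsection{Relation to the NFM}

The log-odds function is unbounded, so large positive weights need separate treatment. Call an edge \emph{heavy} if its weight exceeds $\log3$, and call the connected components of the graph of heavy edges the \emph{heavy components}.

\begin{lemma}\label{lem:nfm}
Let $W$ be an NFM graph of dimension $k$, and let $\omega=\max_{i,j}W^+_{ij}$.
\begin{enumerate}
\item $W$ has a $(k,1+\omega/2)$-envelope.
\item The graph with weights $W^\circ_{ij}=\min(W_{ij},\log3)$ has a $(k,2)$-envelope.
\item No negative edge has both ends in the same heavy component.
\end{enumerate}
\end{lemma}

The proof is in Section \ref{sec:proofs}.

\section{\netr\ Algorithm}

Fix $\rho=1/30$ throughout. Given $W$, $d$ and $q$, let $D_i=\sum_jW^+_{ij}$ be the positive degree of node $i$. For $0<s\le\rho$, call $i$ \emph{$s$-tight} if $D_i>0$ and $y_i\le s^qD_i/2$. A node that is not $s$-tight satisfies
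\begin{equation}\label{eq:loose}
D_i\le2y_i/s^q,
\end{equation}
so its fractional cost pays for cutting all its positive edges, up to the factor $2/s^q$.

Give the pair $ij$ length $0$ if $d_{ij}\le s$ and at least one of $i,j$ is $s$-tight, and length $d_{ij}$ otherwise. Let $\delta^s$ be the resulting shortest-path pseudometric, so that $\delta^s\le d$. Call $s$ \emph{safe} if $\delta^s_{ij}\le3\rho$ implies $d_{ij}\le4\rho$ for all $i,j$.

\begin{algorithm}[h]
\caption{\netr}
\textbf{Input:} Graph $W$, pseudometric $d$ with values in $[0,1]$, exponent $q\in\{1,2\}$\\
\textbf{Output:} Partition of $[n]$
\begin{algorithmic}[1]
\STATE Let $s$ be the first safe number in the sequence $\rho,\rho/2,\rho/4,\dots$
\STATE Let $N$ be a maximal set of $\rho$-tight nodes whose pairwise $d$-distances exceed $2\rho$
\STATE Return \carve$(\delta^s,N,2\rho)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
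\caption{\carve}
\textbf{Input:} Pseudometric $\delta$, set of centers $N$, scalar $a>0$\\
\textbf{Output:} Partition of $[n]$
\begin{algorithmic}[1]
\STATE Draw $R$ uniformly from $[a,a+\rho]$ and, independently, a uniformly random order of $N$
\STATE Label each node $i$ by the first center $v$ with $\delta_{vi}\le R$, or by $\bot$ if there is none
\STATE Nodes labelled by the same center form a cluster, and nodes labelled $\bot$ are singletons
\end{algorithmic}
\end{algorithm}

The subroutine \carve\ is the random partition of C\u{a}linescu, Karloff and Rabani \cite{ckr}. Running it on a net is the standard way to decompose a doubling metric \cite{gkl}. In our setting $d$ need not be doubling, and the new step is to bound the local size of the net by the rank.

\subsection{Warmup}

Suppose that $W$ has rank $r$ and that $q=1$. A $\rho$-tight node has at least half of its positive weight within distance $\rho$. It has little weight, of either sign, at distances between $\rho$ and $1/2$, because the LP pays for such edges whatever their sign. Now take several tight nodes that are well separated but lie in one small ball. Record the weight from each of them to the neighborhood of each of them. This produces a diagonally dominant matrix of rank at most $r$, so there can only be $O(r)$ such nodes. The following inequality of Fan and Hoffman \cite{fh} makes the last step quantitative.

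\begin{lemma}\label{lem:fh}
Let $A$ be a real square matrix with positive diagonal, and let $\beta_a=\sum_{b\ne a}|A_{ab}|/A_{aa}$. Then $\sum_a1/(1+\beta_a)\le\operatorname{rank}A$.
\end{lemma}

\begin{proof}
Scale each row to have $\ell_1$ norm one. The trace of the scaled matrix is the stated sum. Its eigenvalues have modulus at most one, and at most $\operatorname{rank}A$ of them are nonzero.
\end{proof}

This argument alone gives the ratio $O(\log r)$. The contraction from $d$ to $\delta^s$ is needed only for the bounds that hold with certainty and for the SDP.

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:main}
Suppose that $W$ has an $(r,\kappa)$-envelope. Let $d$ be any pseudometric with values in $[0,1]$, let $q\in\{1,2\}$, and set $L=r\kappa^{1/(q+1)}$. Then \netr\ runs in time polynomial in $n$, and its output satisfies, for every node $i$,
\[
\dis_i\le CL^q\,y_i\quad\text{always},\qquad\qquad \mathbb E[\dis_i]\le CL^{q-1}\log(2r\kappa)\,y_i .
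\]
\end{theorem}

\begin{corollary}\label{cor:lp}
Under the same assumptions, for every $p\in[1,\infty]$,
\[
\mathbb E\norm{\dis}_p\le CL^{q-1/p}\log^{1/p}(2r\kappa)\,\norm{\mathbf y}_p .
\]
In particular, rounding an optimal solution of the metric LP gives expected cost at most $C\log(2r\kappa)\OPT(W)$.
\end{corollary}

Table \ref{tab} lists these ratios. By Example \ref{ex:env}, the single entry $\log(2r\kappa)$ contains, up to constants, the known bounds for unweighted complete graphs, for asymmetric classification errors, and for arbitrary weights. For $r=n$ and $p>1$, the bounds of \cite{cgs,kmz}, which use stronger lower bounds on the optimum, are better than ours.

\begin{table}[h]
\caption{Ratios, up to constants, for graphs with an $(r,\kappa)$-envelope.}\label{tab}
\centering
\begin{tabular}{cccc}
\toprule
Relaxation & $p=1$ & $1<p<\infty$ & $p=\infty$\\
\midrule
\eqref{plp} & $\log(2r\kappa)$ & $(r\sqrt\kappa)^{1-1/p}\log^{1/p}(2r\kappa)$ & $r\sqrt\kappa$\\
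\eqref{psdp} & $r\kappa^{1/3}\log(2r\kappa)$ & $(r\kappa^{1/3})^{2-1/p}\log^{1/p}(2r\kappa)$ & $r^2\kappa^{2/3}$\\
\bottomrule
\end{tabular}
\end{table}

For NFM graphs, the first part of Lemma \ref{lem:nfm} gives all the bounds in Table \ref{tab} with $r=k$ and $\kappa=1+\omega/2$. In particular, Swamy's SDP has ratio $O(k\log k)$ when $\omega=O(1)$. For the LP, one extra step removes the dependence on $\omega$.

\begin{theorem}\label{thm:nfm}
Let $W$ be an NFM graph of dimension $k$, and let $d$ be an optimal solution of the metric LP for $W$. Run \netr\ on $(W^\circ,d,1)$. Then, in each heavy component, merge the nodes labelled $\bot$ into one cluster. The expected cost of the result, measured in $W$, is at most $C\log k$ times the LP value, and hence at most $C\log k\cdot\OPT(W)$.
\end{theorem}

\subsection{Proofs}\label{sec:proofs}

Until the end of the proof of Corollary \ref{cor:lp}, we fix $W$, $d$, $q$ and an $(r,\kappa)$-envelope $M$. We begin with the matrix described in the warmup.

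\begin{lemma}\label{lem:test}
Let $0<s\le\rho$, and let $I$ be a set of $s$-tight nodes whose pairwise distances exceed $2s$. There is a matrix $A$ indexed by $I$, with positive diagonal and rank at most $r$, that has the following property. If $a\in I$, $J\subseteq I\setminus\{a\}$, $t>0$, and $t+s\le d_{ab}\le1/2-s$ for all $b\in J$, then
\begin{equation}\label{eq:test}
\sum_{b\in J}\frac{|A_{ab}|}{A_{aa}}\le\kappa\left(\frac st\right)^q.
\end{equation}
\end{lemma}

\begin{proof}
For $b\in I$, let $S_b=\{j:W_{bj}>0,\ d_{bj}\le s\}$. These sets are pairwise disjoint and contain no node of $I$. Define
\[
A_{ab}=\sum_{j\in S_b}M_{aj}\operatorname{sign}(M_{bj}).
\]
This is the product of a submatrix of $M$ with another matrix, so its rank is at most $r$. No diagonal entry of $M$ is used.

The positive edges at $a$ of length greater than $s$ have total weight at most $y_a/s^q\le D_a/2$. Hence
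\[
A_{aa}=\sum_{j\in S_a}|M_{aj}|\ge\sum_{j\in S_a}W_{aj}\ge D_a/2>0.
\]
If $b\in J$ and $j\in S_b$, then $t\le d_{aj}\le1/2$. Both $d_{aj}^q$ and $1-d_{aj}^q$ are then at least $t^q$. So the pair $aj$ contributes at least $t^q|W_{aj}|$ to $y_a$, whatever its sign. Therefore
\[
\sum_{b\in J}|A_{ab}|\le\kappa\sum_{b\in J}\sum_{j\in S_b}|W_{aj}|\le\frac{\kappa y_a}{t^q}\le\kappa\left(\frac st\right)^q\frac{D_a}2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pack}
Let $I$ be a set of $\rho$-tight nodes that lie in a $d$-ball of radius $7\rho$ and whose pairwise distances exceed $2\rho$. Then $|I|\le2r\kappa$.
\end{lemma}

\begin{proof}
Distances between distinct nodes of $I$ lie between $2\rho$ and $14\rho=1/2-\rho$. Apply \eqref{eq:test} with $s=t=\rho$ and $J=I\setminus\{a\}$. This gives $\beta_a\le\kappa$ for each $a$, so Lemma \ref{lem:fh} gives $|I|\le r(1+\kappa)$.
\end{proof}

The next lemma has a better dependence on $\kappa$. It applies to nodes that are separated by their distances to one fixed node.

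\begin{lemma}\label{lem:levels}
Fix a node $o$, write $\ell_i=d_{oi}$, and let $0<s\le\rho$. Let $I$ be a set of $s$-tight nodes with $\ell_i\le4\rho$, such that $|\ell_i-\ell_j|>2s$ for all distinct $i,j\in I$. Then $|I|<8L$.
\end{lemma}

\begin{proof}
Let $w=\lceil\kappa^{1/(q+1)}\rceil$, so that $4rw\le8L$. Suppose that $|I|\ge4rw$. Sort $I$ by $\ell_i$, split its first $4rw$ nodes into $4r$ consecutive blocks of size $w$, and keep the $2r$ odd-numbered blocks. Nodes $a,b$ in different kept blocks satisfy $2s(w+1)<d_{ab}\le8\rho$. Let $A$ be the matrix of Lemma \ref{lem:test}. For a kept node $a$, let $J$ be the union of the other kept blocks. Then \eqref{eq:test} with $t=2sw$ gives
\[
\sum_{b\in J}\frac{|A_{ab}|}{A_{aa}}\le\frac{\kappa}{(2w)^q}.
\]
Choose one node from each kept block, uniformly and independently. Consider the corresponding $2r\times2r$ principal submatrix of $A$, and define $\beta_a$ with respect to it. Each node of $J$ is chosen with probability $1/w$. So, conditional on $a$ being chosen,
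\[
\mathbb E[\beta_a]\le\frac{\kappa}{2^qw^{q+1}}\le\frac12.
\]
Lemma \ref{lem:fh} and Jensen's inequality now give $r\ge2r/(1+1/2)$, a contradiction.
\end{proof}

We now show that the contraction cannot bring distant nodes together. Avoiding a small set of bad radii is also the idea behind the local guarantees of \cite{cgs,j21}. Here the size of that set is controlled by the rank.

\begin{lemma}\label{lem:safe}
Every $s$ with $0<s\le\rho/(50L)$ is safe.
\end{lemma}

\begin{proof}
Fix $o$ and write $\ell_i=d_{oi}$. Let $\Lambda$ be the union of the intervals $[\ell_i-s,\ell_i+s]$ over all $s$-tight nodes $i$ with $\ell_i\le4\rho$. Among these nodes, take a maximal set whose values $\ell_i$ differ pairwise by more than $2s$. It has fewer than $8L$ elements by Lemma \ref{lem:levels}, and the intervals of length $6s$ centered at its values cover $\Lambda$. Thus $\Lambda$ has Lebesgue measure at most $48Ls\le0.96\rho$.

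Let $\phi(i)$ be the measure of $[0,\min(\ell_i,4\rho-s)]\setminus\Lambda$. Then $\phi(o)=0$ and $|\phi(i)-\phi(j)|\le d_{ij}$. Suppose that $i$ is $s$-tight and $d_{ij}\le s$. If $\ell_i\le4\rho$, the interval between $\ell_i$ and $\ell_j$ lies in $\Lambda$. Otherwise $\ell_i$ and $\ell_j$ are both at least $4\rho-s$. In either case $\phi(i)=\phi(j)$. Summing along a shortest path, we obtain, for every node $i$,
\[
\delta^s_{oi}\ge\phi(i)\ge\min(\ell_i,4\rho-s)-0.96\rho.
\]
If $\delta^s_{oi}\le3\rho$, the minimum is at most $3.96\rho$. Since $4\rho-s\ge3.98\rho$, it follows that $\ell_i\le3.96\rho$.
\end{proof}

The last ingredient is the standard analysis of \carve\ \cite{ckr,frt}. We include it because we also need it for the label $\bot$.

\begin{lemma}\label{lem:ckr}
Suppose that every $\delta$-ball of radius $a+\rho$ contains at most $m$ centers. Then any two nodes $i,j$ receive different labels in \carve$(\delta,N,a)$ with probability at most $H_{2m}\delta_{ij}/\rho$. Here $\bot$ counts as a label.
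\end{lemma}

\begin{proof}
For a center $v$, let $l_v$ and $u_v$ be the smaller and the larger of $\delta_{vi}$ and $\delta_{vj}$. At most $2m$ centers have $l_v\le a+\rho$. List them by increasing $l_v$. If the labels differ, then some center has $l_v\le R$, and the first such center in the random order has $u_v>R$. For the $t$-th center of the list to play this role, it must precede the earlier $t-1$ centers in the random order, and $R$ must lie in $[l_v,u_v)$. These events are independent. Their probabilities are $1/t$ and at most $\delta_{ij}/\rho$. Summing over $t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:safe}, the algorithm selects a value $s\ge\rho/(100L)$. Since every graph has an $(n,1)$-envelope, at most $O(\log n)$ values are tried. Each trial needs one all-pairs shortest-path computation, so the running time is polynomial.

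Because $s$ is safe, a $\delta^s$-ball of radius $3\rho$ lies in the $d$-ball of radius $4\rho$ with the same center. This has two consequences. First, every cluster has $d$-diameter at most $8\rho<1/2$, so the negative edges contribute at most $2y_i$ to $\dis_i$. Second, by Lemma \ref{lem:pack}, such a ball contains at most $2r\kappa$ centers. Lemma \ref{lem:ckr} therefore gives
\begin{equation}\label{eq:lip}
\Pr[i\text{ and }j\text{ have different labels}]\le C\log(2r\kappa)\,\delta^s_{ij}\qquad\text{for all }i,j.
\end{equation}
Moreover, by the maximality of $N$, every $\rho$-tight node is within distance $2\rho$ of a center and is not labelled $\bot$. It remains to bound the weight of the positive edges cut at $i$.

For the first bound, suppose that $i$ is $s$-tight. Then it is also $\rho$-tight. Each $j$ with $d_{ij}\le s$ has $\delta^s_{ij}=0$ and so lies in the cluster of $i$. The other positive edges at $i$ weigh at most $y_i/s^q$ in total. If $i$ is not $s$-tight, then all its positive edges together weigh at most $2y_i/s^q$ by \eqref{eq:loose}. Hence $\dis_i\le(2+2/s^q)y_i\le CL^qy_i$.

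For the second bound, a node that is not $\rho$-tight has $D_i\le2y_i/\rho^q$, which suffices. If $i$ is $\rho$-tight, an edge at $i$ is cut only when its ends have different labels. By \eqref{eq:lip}, it is enough to show that
\[
\sum_jW^+_{ij}\delta^s_{ij}\le3s^{1-q}y_i .
\]
The terms with $d_{ij}>s$ satisfy $\delta^s_{ij}\le d_{ij}\le s^{1-q}d_{ij}^q$ and contribute at most $s^{1-q}y_i$. The terms with $d_{ij}\le s$ vanish if $i$ is $s$-tight. Otherwise they contribute at most $sD_i\le2s^{1-q}y_i$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lp}]
The case $p=\infty$ is the first bound of Theorem \ref{thm:main}. For finite $p$, we interpolate as in \cite{j21}:
\[
\mathbb E[\dis_i^p]\le(CL^qy_i)^{p-1}\,\mathbb E[\dis_i]\le C^pL^{qp-1}\log(2r\kappa)\,y_i^p.
\]
Sum over $i$ and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:nfm}]
Let $\Theta$ have the features as its rows, and let $U=2\Theta\Theta^T-E$. Since $\Theta\mathbf e=\mathbf e$, we have $U=\Theta(2I-E)\Theta^T$, which has rank at most $k$. For $i\ne j$ we have $W_{ij}=2\operatorname{artanh}U_{ij}$. Hence $W_{ij}$ has the sign of $U_{ij}$, and $|W_{ij}|\ge2|U_{ij}|$.

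For the first part, use $\tanh x\ge x/(1+x)$ for $x\ge0$. It gives $W_{ij}\le2U_{ij}(1+\omega/2)$ on positive edges. Thus $(2+\omega)U$ is a $(k,1+\omega/2)$-envelope.

For the second part, take $M=(2\log3)U$. If $U_{ij}\le1/2$, then $W^\circ_{ij}=W_{ij}$ and $|M_{ij}|\le(\log3)|W_{ij}|\le2|W_{ij}|$. If in addition $U_{ij}\ge0$, the convexity of $\operatorname{artanh}$ on $[0,1/2]$ gives $W_{ij}\le M_{ij}$. If $U_{ij}>1/2$, then $W^\circ_{ij}=\log3\le M_{ij}\le2\log3$.

For the third part, a heavy edge $ij$ has $\langle\bth^i,\bth^j\rangle>3/4$. Both features then have a coordinate larger than $3/4$. It is the same coordinate, since otherwise their inner product would be below $1/2$. Therefore all nodes of a heavy component with at least two nodes exceed $3/4$ in one common coordinate, and any two of them have inner product above $9/16>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nfm}]
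Write $W=W^\circ+K$, where $K\ge0$ is supported on the heavy edges. The cost of a partition in $W$ is its cost in $W^\circ$ plus the $K$-weight of the pairs that it separates. Likewise, the LP value is
\[
\tfrac12\sum_iy_i^\circ+\sum_{i<j}K_{ij}d_{ij},
\]
where $y^\circ_i$ is computed from $W^\circ$.

By Lemma \ref{lem:nfm} and Theorem \ref{thm:main}, the expected cost in $W^\circ$ before merging is at most $C\log k\cdot\frac12\sum_iy_i^\circ$. Merging puts no negative edge inside a cluster, so it does not increase this cost. After merging, a heavy edge $ij$ is cut only if its ends have different labels. By \eqref{eq:lip}, this has probability at most $C\log k\cdot d_{ij}$. Adding the two bounds completes the proof.
\end{proof}

\section{\robr\ Algorithm}

A few corrupted weights can raise the rank considerably, and the corrupted nodes may then crowd the net $N$. One could try to remove the corruption first, but finding the nearest low-rank matrix in the entrywise $\ell_1$ norm is NP-hard \cite{gv}. We instead choose the centers by a second linear program, which imposes the conclusion of Lemma \ref{lem:pack} as a constraint. Below, $B(i,t)$ is the $d$-ball of radius $t$ around $i$, and $\mu(S)=\sum_{v\in S}\mu_v$.
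\begin{equation}\label{pc}\tag{P-C}
\begin{aligned}
\min_{\bm\mu,\mathbf z\ge0}\quad&\sum_iD_iz_i\\
\text{s.t.}\quad&\mu(B(i,2\rho))+z_i\ge1&&\forall i\in[n],\\
&\mu(B(i,7\rho))\le m&&\forall i\in[n].
\end{aligned}
\end{equation}

\begin{algorithm}[h]
\caption{\robr}
\textbf{Input:} Any graph $W$\\
\textbf{Output:} Partition of $[n]$
\begin{algorithmic}[1]
\STATE Let $d$ be an optimal solution of the metric LP
\FOR{$m\in[n]$}
\STATE Solve \eqref{pc}, and set $G=\{i:z_i\le1/2\}$
\STATE Let $N$ be a maximal subset of $G$ whose pairwise distances exceed $4\rho$
\STATE $\mathcal P_m=$ \carve$(d,N,4\rho)$
\ENDFOR
\STATE Return the partition $\mathcal P_m$ of least cost
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:robust}
Let $W$ be any graph. The algorithm \robr\ runs in polynomial time. For all $r$ and $\kappa$, and every graph $W'$ on the same nodes that has an $(r,\kappa)$-envelope, its output satisfies
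\[
\mathbb E[\cost]\le C\log(2r\kappa)\OPT(W)+C\norm{W-W'}_1.
\]
\end{theorem}

The algorithm is given none of $r$, $\kappa$ and $W'$, so it achieves the best of these bounds. The perturbation $W-W'$ may be adversarial, and its coefficient does not depend on the rank. If $W'$ is an NFM graph of dimension $k$ with positive weights at most $\omega$, the first coefficient is $C\log(k(2+\omega))$.

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
Take $q=1$. Let $y'_i$ and $D'_i$ be computed from $W'$ and the same pseudometric $d$, and let $\Delta_i=\sum_j|W_{ij}-W'_{ij}|$. Each term of \eqref{eq:y} is $1$-Lipschitz in the weight, so $y'_i\le y_i+\Delta_i$. Similarly, $D_i\le D'_i+\Delta_i$.

Let $G'$ be the set of nodes that are $\rho$-tight for $W'$, and let $N'$ be a maximal subset of $G'$ whose pairwise distances exceed $2\rho$. Consider the iteration $m=\min(n,\lfloor2r\kappa\rfloor)$. By Lemma \ref{lem:pack} applied to $W'$, we obtain a feasible point of \eqref{pc} by taking $\bm\mu$ to be the indicator of $N'$ and $\mathbf z$ the indicator of $[n]\setminus G'$. For $i\notin G'$, \eqref{eq:loose} gives
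\[
D_i\le60y'_i+\Delta_i\le60y_i+61\Delta_i.
\]
This bounds the optimal value of \eqref{pc}. Since the optimal solution has $z_i>1/2$ outside $G$,
\begin{equation}\label{eq:outG}
\sum_{i\notin G}D_i\le120\sum_iy_i+122\norm{W-W'}_1.
\end{equation}

From now on, $\bm\mu$ denotes the optimal solution. The balls $B(v,2\rho)$ with $v\in N$ are disjoint, and each has $\mu$-mass at least $1/2$. Those with $v\in B(i,5\rho)$ lie in $B(i,7\rho)$. Hence a ball of radius $5\rho$ contains at most $2m$ centers. No node of $G$ is labelled $\bot$. By Lemma \ref{lem:ckr}, the expected positive weight cut at a node $i\in G$ is therefore at most $H_{4m}y_i/\rho$.

The positive weight cut at the other nodes is bounded by \eqref{eq:outG}. Clusters have diameter at most $10\rho<1/2$, so negative edges cost at most $2y_i$ at each node. Finally, $\sum_iy_i\le2\OPT(W)$. This proves the bound for $\mathcal P_m$, and the output costs no more than $\mathcal P_m$.
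\end{proof}

\section{Limits of Approximation}\label{sec:limits}

\subsection{Theoretical Guarantees}

The \emph{integrality gap} of a relaxation on a graph is the least objective value of a partition divided by the value of the relaxation. We first show that Table \ref{tab} is nearly sharp for these two relaxations.

\begin{theorem}\label{thm:gap}
Let $q\in\{1,2\}$, and suppose that $L=r\kappa^{1/(q+1)}\ge6$. There is a graph with an $(r,\kappa)$-envelope on which the corresponding relaxation, \eqref{plp} for $q=1$ and \eqref{psdp} for $q=2$, has integrality gap at least $cL^{q-1/p}$ for every $p\in[1,\infty]$.
\end{theorem}

Thus the last column of Table \ref{tab} is sharp, and each other entry is sharp up to its logarithmic factor. The entry $\log(2r\kappa)$ is sharp as well. Indeed, the metric LP has gap $\Omega(\log r)$ on some graphs with $r$ nodes \cite{defi,gvy}, and gap $\Omega(\log\kappa)$ on some graphs in the model of \cite{j20} with $\alpha=1/\kappa$ \cite[Theorem 1.3]{j20}.

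The next result transfers lower bounds to the NFM.

\begin{theorem}\label{thm:univ}
For every graph $W$ on $m$ nodes and every sufficiently small $\eta>0$, $\eta W$ is an NFM graph of dimension $m+2$. Consequently, for $p=1$, the worst integrality gap over NFM graphs of dimension $k\ge5$ is $\Theta(\log k)$ for the metric LP. Over those with positive weights at most one, the worst gap of Swamy's SDP lies between $\Omega(k)$ and $O(k\log k)$.
\end{theorem}

So improving the order of Theorem \ref{thm:nfm}, in time polynomial in $n$ and $k$, would improve the ratio $O(\log n)$ for arbitrary graphs. This says nothing about fixed $k$, where one might hope for an approximation scheme. The next theorem rules that out from dimension five onward.

\begin{theorem}\label{thm:apx}
There is a constant $\varepsilon>0$ such that, for every fixed $k\ge5$, it is NP-hard to approximate the minimum cost within a factor $1+\varepsilon$ on NFM graphs of dimension $k$. This holds for worst-case features, even if they are part of the input.
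\end{theorem}

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Let $w=\lfloor\kappa^{1/(q+1)}\rfloor$ and $n=rw$, so that $n\ge L/2\ge3$. Split $[n]$ into $r$ segments of $w$ consecutive nodes. Set $M_{ij}=1$ if $i$ and $j$ lie in the same segment or in adjacent segments, and $M_{ij}=0$ otherwise. Put $W_{i,i+1}=1$ and $W_{1n}=-1$, and put $W_{ij}=M_{ij}/\kappa$ on all other pairs. The matrix $M$ has at most $r$ distinct rows, and it is an $(r,\kappa)$-envelope of $W$.

Every partition either cuts an edge of the path or places $1$ and $n$ together, so $\norm{\dis}_p\ge1$. For $q=1$, take $d_{ij}=|i-j|/(n-1)$. For $q=2$, take $X_{ij}=\cos\frac{\pi(i-j)}{2(n-1)}$, which is the Gram matrix of unit vectors in a quadrant. In both cases $d_{1n}=1$ and $d_{ij}^q\le C(|i-j|/n)^q$. Hence
\[
y_i\le\frac C{n^q}\left(2+\frac{4w(2w)^q}\kappa\right)\le\frac C{n^q},
\]
and therefore $\norm{\mathbf y}_p\le Cn^{1/p-q}$.
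\end{proof}

The other two proofs place the features near one point of the simplex. For $k\ge3$, let $\bth^*=(a,b,\dots,b)$ be the point of the simplex with $a>b$ and $\norm{\bth^*}^2=1/2$. Its entries are at least $1/(4k)$. Let
\[
\bm\nu=\frac{\bth^*-\mathbf e/k}{1/2-1/k},
\]
so that $\langle\bm\nu,\mathbf e\rangle=0$ and $\langle\bm\nu,\bth^*\rangle=1$. Let the $k-2$ columns of $Q$ be an orthonormal basis of the orthogonal complement of $\{\mathbf e,\bth^*\}$. Given $\mathbf x_i\in\mathbb{R}^{k-2}$ and $c_i\in\mathbb{R}$, the points
\[
\bth^i=\bth^*+\sqrt\eta\,Q\mathbf x_i+\eta c_i\bm\nu
\]
lie in the interior of the simplex whenever $1/\eta$ exceeds a fixed polynomial in $k$ and $\max_i(\norm{\mathbf x_i}+|c_i|)$. They satisfy
\begin{equation}\label{eq:embed}
\langle\bth^i,\bth^j\rangle=\tfrac12+\eta\left(\langle\mathbf x_i,\mathbf x_j\rangle+c_i+c_j\right)+\eta^2c_ic_j\norm{\bm\nu}^2.
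\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
Define
\[
F_{ij}=\frac1\eta\left(\frac1{1+e^{-\eta W_{ij}}}-\frac12\right)\quad(i\ne j),\qquad F_{ii}=\sum_j|W_{ij}|.
\]
Since $|F_{ij}|\le|W_{ij}|/4$ for $i\ne j$, the matrix $F$ is diagonally dominant. It is therefore the Gram matrix of vectors $\mathbf x_i\in\mathbb{R}^m$, whose norms do not depend on $\eta$. With $c_i=0$, equation \eqref{eq:embed} shows that the NFM weights are exactly $\eta W_{ij}$.

Scaling does not change an integrality gap. The lower bound for the LP follows from the gap $\Omega(\log m)$ on general graphs \cite{defi,gvy}. The lower bound for the SDP follows from the graph in the proof of Theorem \ref{thm:gap} with $r=k-2\ge3$ and $\kappa=1$. The upper bounds are Theorem \ref{thm:nfm} and Corollary \ref{cor:lp} combined with Lemma \ref{lem:nfm}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:apx}]
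Let $\Gamma$ be a cubic graph on $[h]$, and let $\tau$ be the size of its smallest vertex cover. Note that $\Gamma$ has $3h/2$ edges and that $\tau\ge h/2$. It is NP-hard to approximate $\tau$ within some constant factor greater than one \cite{ak}. We first construct weights of the form
\[
A_{ij}=\gamma_i+\gamma_j-\norm{\mathbf x_i-\mathbf x_j}^2\qquad(i\ne j),\qquad \mathbf x_i\in\mathbb{R}^3.
\]

\emph{Construction.} We use the classical fact that any two points of the moment curve $\mathbf z(t)=(t,t^2,t^3)$ lie on a sphere that has the rest of the curve outside it. For an edge $e=\{a,b\}$ of $\Gamma$, set $\sigma=a+b$ and
\[
f_e(t)=1-(t-a)^2(t-b)^2\left[(t+\sigma)^2+1+2\sigma^2-2ab\right].
\]
The bracket is at least one. So $f_e(a)=f_e(b)=1$, and $f_e\le0$ at all other integers. The coefficients of $t^6,t^5,t^4$ in $f_e$ are $-1,0,-1$. Hence $f_e(t)+\norm{\mathbf z(t)}^2$ has degree at most three, and we can write
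\[
f_e(t)=\gamma_e-\norm{\mathbf x_e-\mathbf z(t)}^2,
\]
where $\gamma_e$ and $\mathbf x_e$ are bounded by a polynomial in $h$.

Create one \emph{edge node} with parameters $(\mathbf x_e,\gamma_e)$ for each edge $e$. Let $T\ge24$ be an integer, to be chosen later. For each $t\in[h]$, create a \emph{site} consisting of two groups of $T$ nodes. These nodes have $\gamma=0$, and the two groups are placed at $\mathbf z(t)$ and at $\mathbf z(t)+(T^{-1/2},0,0)$. The weights are $0$ within a group, $-1/T$ between the two groups of a site, and at most $-1/4$ between different sites.

Let $B$ be obtained from $A$ by setting the weights between edge nodes to $0$, and the weight between $e$ and every node of site $t$ to $f_e(t)$. Then $\norm{A-B}_1\le\mathrm{poly}(h)\sqrt T$. We claim that
\begin{equation}\label{eq:optB}
\OPT(B)=T(3h+\tau).
\end{equation}

\emph{Upper bound in \eqref{eq:optB}.} Take a smallest vertex cover. Make each of its sites one cluster, at cost $T$ per site. Add each edge node to the cluster of an endpoint in the cover, at cost $2T$ per edge. Leave all other nodes as singletons. The total cost is $T\tau+3hT$.

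\emph{Lower bound in \eqref{eq:optB}.} Take an optimal partition for $B$. A site node has positive degree $3$. It cannot share a cluster with $13$ nodes of other sites, because isolating it would then reduce the cost. So a cluster that meets two or more sites contains at most $12$ nodes of each site.

Let $n_t$ be the largest number of nodes of site $t$ in a cluster that meets no other site, with $n_t=0$ if there is no such cluster. Set $\lambda_t=\max(0,n_t/T-1)\in[0,1]$. Suppose that $\lambda_t>0$, and that a cluster attaining $n_t$ has $u$ and $v$ nodes from the two groups. Since $(T-u)(T-v)\ge0$, its negative edges weigh at least $uv/T\ge u+v-T=\lambda_tT$.

An edge node $e=\{a,b\}$ has positive degree $4T$. At most $(1+\max(\lambda_a,\lambda_b))T$ of this weight lies inside its own cluster; for clusters that meet several sites, this uses $T\ge24$. Therefore
\[
\frac{\OPT(B)}T\ge3h+\sum_t\lambda_t+\sum_{\{a,b\}\in\Gamma}\bigl(1-\max(\lambda_a,\lambda_b)\bigr).
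\]
The two sums together equal the integral over $\xi\in[0,1]$ of the size of $\{t:\lambda_t>\xi\}$ plus the number of edges that this set misses. The integrand is at least $\tau$, because adding one endpoint of each missed edge gives a vertex cover. This proves \eqref{eq:optB}.

\emph{Transfer to the NFM.} Pad each $\mathbf x_i$ with zeros to dimension $k-2$, and take $c_i=(\gamma_i-\norm{\mathbf x_i}^2)/2$. By \eqref{eq:embed}, the resulting NFM graph has
\[
W_{ij}=2\eta A_{ij}+O(\eta^2\,\mathrm{poly}(h)).
\]
This estimate survives rounding the features, and then the weights, to rational values with error $O(\eta^2)$. Changing the weights changes the cost of any partition by at most their $\ell_1$ distance. We may therefore choose first $T$, and then $1/\eta$, polynomially large in $h$ so that
\[
\left|\frac{\OPT(W)}{2\eta T}-(3h+\tau)\right|\le\frac14.
\]
Since $3h\le6\tau$, a $(1+\varepsilon)$-approximation of $\OPT(W)$ yields a number between $\tau$ and $(1+8\varepsilon)\tau+1/2$. Graphs of bounded size can be solved directly, so computing such a number is NP-hard for a small enough absolute constant $\varepsilon$.
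\end{proof}

\section{Conclusions}

We have shown that the worst integrality gap of the metric LP is $\Theta(\log(2r\kappa))$ on graphs with an $(r,\kappa)$-envelope, and $\Theta(\log k)$ on NFM graphs of dimension $k$. The upper bounds are attained in expectation by polynomial-time algorithms that see only the weights, and the first of them degrades linearly under arbitrary perturbations. For worst-case features, no approximation scheme exists for any fixed $k\ge5$ unless $\mathrm P=\mathrm{NP}$. We have not determined whether one exists for $k=3$ or $k=4$, nor whether the remaining logarithmic factors in Table \ref{tab} are necessary.

\end{document}
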